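# Updating Distance-Weighted Regression Models at the Cost of Powell's Interpolation Update, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billups, Larson, and Graf fit trust region models by quadratic regression, with weights that depend on the noise in each sample and on its distance to the current center. Every weight changes when the center moves, so they refit in $O(n^6)$ operations. They asked whether an update like Powell's $O(n^4)$ scheme for interpolation exists. We show that it does, up to logarithmic factors, for weights that decay as a fixed power of the distance. Our deterministic algorithm handles insertions, deletions, and arbitrary moves of the center in $\tilde O(n^4)$ amortized operations, provided the sample set has $O(n^2)$ points and stays poised. With $O(n)$ points and a Hessian penalty the cost is $\tilde O(n^2)$. If no sample is ever deleted, a randomized algorithm fits the entire history in $\tilde O(n^4/\eta)$ operations per iteration. Its expected weighted residual is within a factor $1+\eta$ of optimal, up to an arbitrarily small additive term. Operations are counted in exact real arithmetic. The logarithms involve the sample size, the tolerances, the range of length scales and, in the last result, the poisedness of the initial set.

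**Key words.** Derivative-Free Optimization, Weighted Regression Models, Model Updating, Dynamic Least Squares.

**AMS subject classifications.** 90C56, 65F08, 65Y20, 68P05

## 1. Introduction

The algorithms in this paper maintain the quadratic models of a derivative-free trust region method when the models are fitted by weighted regression. Billups, Larson, and Graf [6] multiply the squared residual at a sample point $y^i\in\mathbb R^n$ by

$$\frac{1}{C\|y^i-x\|^6+\sigma_i^2}, \tag{1.1}$$

where $x$ is the trust region center and $\sigma_i$ is the noise level of the evaluation. In their experiments these weights save evaluations on noisy and nondifferentiable problems. The price is a new fit, costing $O(n^6)$ operations, at every iteration. Powell updates a full interpolation model in $O(n^4)$ operations [19], and a model on $O(n)$ points in $O(n^2)$ operations [20]. Whether regression admits a comparable scheme is the question left open at the end of [6].

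With fixed weights, adding or removing a point is a rank-one change. The difficulty is the moving center. Suppose that a poised interpolation set consists of two tight clusters of equal size, and that the noise is small. In the Lagrange basis the normal matrix is diagonal, with large entries for the cluster near $x$ and small entries for the other. Moving $x$ between the clusters exchanges the two halves. This change has neither low rank nor small relative size.

We answer the question by maintaining many regression problems at once. They are arranged in a tree, and each differs from its parent only on a cluster of samples. Every sample lies in few clusters, so the whole tree is about as cheap to update as one set of Lagrange polynomials. For every center, some node has weights within a polylogarithmic factor of (1.1). That node preconditions the problem we want to solve.

The resulting costs per iteration are as follows, where $p$ bounds the number of samples.

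| Sample set | Direct refit | Powell's interpolation update | This paper |
|---|---|---|---|
| $p=O(n^2)$, poised | $O(n^6)$ | $O(n^4)$ | $\tilde O(n^4)$, Theorem 5.1 |
| $p=O(n)$, affinely spanning, Hessian penalty | $O(n^3)$ | $O(n^2)$ | $\tilde O(n^2)$, Theorem 5.1 |
| Any $p$, poised, no deletions | $O(pn^4)$ | not applicable | $\tilde O(n^4/\eta)$, Theorem 6.3 |

The first two bounds are deterministic. They depend logarithmically on the requested accuracy, and not at all on how well poised the set is. The third is randomized and allows a relative excess $\eta$ in the weighted residual. For fixed $\eta$, it says that the models at all $p$ iterates of a run together cost about as much as one direct fit. Under the strong exponential time hypothesis, high accuracy for the weights (1.1) is incompatible with a cost that is polylogarithmic in $p$ (Proposition 6.4).

The update costs are amortized and assume exact arithmetic. The samples must lie in a bounded region, and for (1.1) the $\sigma_i$ must have a positive lower bound. These ranges enter only through logarithms.

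There has been much work on solving related least squares problems quickly. Sketching [8] reduces a new fit to a few passes over the data and one dense factorization, whose cost is that of matrix multiplication. The inverse maintenance schemes of interior point methods [14, 16] avoid refactoring when the weights change slowly, which fails in the example above. Dynamic regression with fixed weights is studied in [13], and recent extensions of Powell's update [21] concern interpolation. For locally weighted regression, Moore, Schneider, and Deng [18] store sums of normal matrices in a tree, but solve a new dense system for each query. Fast summation of polynomially decaying kernels [4] corresponds to fitting a constant.

Several of our tools are borrowed. The clustering is the ball growing of [3, 17], and the batching is the logarithmic method of [5]. Our neighbor search combines hashing [12] with repetition against adaptive queries [7]. The determinant potential and the sampling scores in §6 follow online row sampling [9].

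We state the problem in §2. The tree of Lagrange polynomials is described in §3, and its clusters are chosen in §4. In §5 we combine them into the update algorithm. Long histories are treated in §6, and §7 concludes.

**Notation.** $\mathcal P$ is the space of polynomials of degree at most two on $\mathbb R^n$, and $q=(n+1)(n+2)/2$ is its dimension. $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. A symmetric bilinear form $G$ on $\mathcal P$ is identified with a map from $\mathcal P$ to its dual, and $\|m\|_G^2=G(m,m)$. For a linear functional $b$, $b\otimes b$ is the form $(m,m')\mapsto b(m)b(m')$. We write $G\preceq H$ if $H-G$ is positive semidefinite. $\tilde O(\cdot)$ suppresses logarithmic factors that are specified in each theorem.

## 2. Background

Fix a set $\Omega\subset\mathbb R^n$ of diameter at most $D$, a number $r_0\in(0,D]$, and an integer $\alpha\ge1$. Implied constants may depend on $\alpha$.

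A *sample* consists of a point $y^i\in\Omega$, a computed value $f_i$, and a noise length $h_i\in[0,D]$. Points may be repeated. An *update* inserts or deletes one sample. There are never more than $p\ge3$ samples.

A *request* consists of a center $x\in\Omega$ and a bandwidth $r\in[r_0,D]$. It prescribes the weights

$$\omega_i=\frac1{\|y^i-x\|^\alpha+h_i^\alpha+r^\alpha}. \tag{2.1}$$

Up to a common factor, (1.1) is the case $\alpha=6$, $h_i^6+r^6=\sigma_i^2/C$. If the noise levels are equal we can take $h_i=0$, and then $C$ may change with every request.

For positive weights $\omega$, the model $m_\omega$ is the minimizer over $\mathcal P$ of

$$J_\omega(m)=\lambda\|\nabla^2m\|_F^2+\sum_i\omega_i\big(m(y^i)-f_i\big)^2 .$$

**Assumption 2.1.** *One of the following holds initially and after every update.*

- *(F) $\lambda=0$, and the sample set is poised for quadratic regression [10]. That is, no nonzero element of $\mathcal P$ vanishes on it. In this case put $\tau=q$.*
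- *(U) $\lambda>0$ is fixed, and the sample points affinely span $\mathbb R^n$. In this case put $\tau=p$.*

In both cases $n\le\tau\le p$. Case (F) is the setting of [6]. Case (U) is a regression form of the underdetermined models in [20]. As there, its polynomials are stored implicitly, in the form (5.1) below.

Let $\phi_i$ be the functional $m\mapsto m(y^i)$, and put

$$G_\omega(m,m')=\lambda\operatorname{tr}(\nabla^2m\,\nabla^2m')+\sum_i\omega_i\,m(y^i)m'(y^i).$$

This form is positive definite, and $m_\omega=G_\omega^{-1}\sum_i\omega_if_i\phi_i$. Writing $\|\cdot\|_\omega$ for its norm, we have

$$J_\omega(m)=J_\omega(m_\omega)+\|m-m_\omega\|_\omega^2. \tag{2.2}$$

**Definition 2.2.** *For $0<\epsilon<1$, an $\epsilon$-model for the weights $\omega$ is a polynomial $m$ with $\|m-m_\omega\|_\omega\le\epsilon\|m_\omega\|_\omega$.*

We count arithmetic operations, comparisons, and square roots of real numbers. In §6 we also round to integers and draw uniform and Gaussian variables. An *amortized* bound is a bound on the total cost of the updates so far, divided by their number. Each initial sample counts as one update.

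We use the following standard property of the Chebyshev iteration [11].

**Lemma 2.3.** *Let $\chi\ge2$, and let $G,\hat G$ be positive definite with $G/\chi\preceq\hat G\preceq\chi G$. Then $O(\chi\log(2/\epsilon))$ Chebyshev steps, started from zero, map $g$ to $Hg$, where $H$ is symmetric and*

$$(1-\epsilon)G^{-1}\preceq H\preceq(1+\epsilon)G^{-1}.$$

*In particular, $\|Hg-G^{-1}g\|_G\le\epsilon\|G^{-1}g\|_G$. Once $\hat G^{-1}g$ is known, each step needs one application of $\hat G^{-1}G$ and $O(1)$ linear combinations.*

## 3. Model Construction

Consider a rooted tree whose root $o$ carries a positive definite form $G_o$. Every other node $v$, with parent $v^-$, carries a list $T_v$ of functionals and the form

$$G_v=G_{v^-}+\sum_{b\in T_v}b\otimes b .$$

We do not store $G_v$ or its inverse. We store only the polynomials

$$\ell_{v,b}=G_v^{-1}b,\qquad b\in T_v .$$

When the functionals are multiples of point evaluations, these are multiples of the weighted regression Lagrange polynomials of [6].

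Call $|T_v|+1$ the *size* of $v$. The *chain* of $v$ consists of $v$ and its ancestors. Assume that it costs $O(\tau)$ operations to form a linear combination of two polynomials, or to apply a listed functional to a polynomial.

**Lemma 3.1.** *Suppose that $G_o^{-1}g$ is given.*

1. *For any node $v$, the polynomial $G_v^{-1}g$ can be computed in $O(\tau)$ times the total size of the chain of $v$.*
2. *Suppose that $g$ can be applied in $O(\tau)$ operations. Let $g$ be appended to or removed from $T_u$. Alternatively, let $u=o$ and let $G_o$ change by $\pm g\otimes g$ while remaining positive definite. Then the stored polynomials can be updated in $O(\tau)$ times the total size of the chain and the descendants of $u$.*

*Proof.* Put $z_v=G_v^{-1}g$. Since $G_vz_{v^-}=g+\sum_{b\in T_v}b(z_{v^-})\,b$, we have

$$z_v=z_{v^-}-\sum_{b\in T_v}b(z_{v^-})\,\ell_{v,b}. \tag{3.1}$$

This proves part 1.

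In part 2, the forms that change are those of $u$ and its descendants, and each changes by $\pm g\otimes g$. Use (3.1) to compute $z_v$ at all these nodes before making the change. By the Sherman–Morrison formula, the new stored polynomials are

$$\ell_{v,b}\mp\frac{g(\ell_{v,b})}{1\pm g(z_v)}\,z_v .$$

The denominators are positive because the new forms are positive definite. If $g$ is appended, its own polynomial is $z_u/(1+g(z_u))$. ∎

It remains to find a shallow tree, of total size nearly $p$, whose nodes approximate the weights of every possible request.

## 4. Rounded weights and the geometry of the sample set

Throughout this section, at most $p$ insertions follow the initial sample set. Put $\nu=2+\lfloor\log_2p\rfloor$.

### 4.1. Clusters

A *search routine of radius $t$ and quality $c\ge1$* stores a finite set of points and allows deletions. Given $z\in\Omega$, it either returns a remaining point within distance $ct$ of $z$ or returns nothing. It may return nothing only if no remaining point is within distance $t$.

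A *search operation* is a query, a deletion, or the initial storage of one point. Scanning the set gives $c=1$, at a cost of $O(pn)$ per search operation. A faster routine is given in §6.

**Lemma 4.1.** *Let $Q\subset\Omega$ have at most $p$ points, and let $t>0$. With $O(|Q|)$ search operations, $Q$ can be partitioned into at most $\nu$ layers, and each layer into clusters, so that*

- *each cluster has diameter at most $2c\nu t$, and*
- *distinct clusters in the same layer are more than $t$ apart.*

*Proof.* To form a layer, store all unassigned points in a new routine of radius $t$. Remove one point and let it start a cluster $C$. Query each point newly added to $C$ until nothing is returned, removing every point that is returned. Let $N$ be the set of these points.

If $|N|>|C|$, add $N$ to $C$ and repeat. Otherwise close $C$ and set $N$ aside for later layers. Continue to start clusters until the routine is empty.

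A cluster at least doubles whenever it grows. It therefore grows at most $\log_2p$ times, and its radius increases by at most $ct$ each time. When it is closed, no remaining point is within distance $t$ of it. This proves both properties.

Each layer takes at least half of the unassigned points, which bounds the number of layers. Each query either removes a point or finishes the work on a point of $C$. Hence the total number of search operations is $O(|Q|)$. ∎

### 4.2. The tree

Define

$$\theta=11c^3\nu,\qquad\gamma=2\theta+1,\qquad\rho_k=r_0\gamma^k .$$

Let $K\ge1$ be the least integer with $\rho_K\ge D$. Each node $v$ has a level $k\in\{0,\dots,K\}$, a coefficient $\beta_v=\rho_k^{-\alpha}$, and a set $S_v$ of samples. The root is the only node of level $K$, and its set contains all current samples.

The samples are grouped into *batches*, ordered by age. The initial samples form the oldest batch. Later samples are grouped like the digits of a binary counter. At an insertion, take the largest $j\ge0$ for which noninitial batches of sizes $1,2,\dots,2^{j-1}$ exist. Replace these batches and the new sample by one batch of size $2^j$.

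The replaced batches are always the youngest. There are at most $\nu$ batches at a time, and each sample takes part in forming at most $\nu$ batches. A deleted sample is removed from all sets $S_v$, but its point stays in its batch as a marker.

Every node other than the root belongs to a batch and is created by the following algorithm.

**Algorithm Form($B$).** For $k=K-1,\dots,0$:

**Step 1 (clusters):** Apply Lemma 4.1 to the points of the batch $B$, with $t=4c^2\rho_k$.

**Step 2 (search routines):** Build a routine of radius $\rho_k$ on $B$, and a routine of radius $2c\rho_k$ on each layer.

**Step 3 (nodes):** For each cluster create a node $v$ of level $k$ with $S_v=\emptyset$. Denote the cluster by $C_v$, and choose a point $x_v\in C_v$. The parent of $v$ is Locate$(x_v,k+1)$.

**Step 4 (members):** Call Register$(i,B,k)$ for every current sample $i$ in $B$.

**Algorithm Locate($z,k$).** If $k=K$, return the root. Otherwise query $z$ in the routine of radius $\rho_k$ of each batch, oldest first. When a point is first returned, return the node of level $k$ whose cluster contains it. If no point is returned, fail.

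**Algorithm Register($i,B,k$).** If $h_i\le\rho_k$, query $y^i$ in each layer of $B$ at level $k$. Whenever a point is returned, add $i$ to $S_v$, where $C_v$ contains that point.

An insertion adds the new sample to the root and discards the nodes of the replaced batches. It then registers the sample with every surviving batch at every level. Finally it applies Form to the new batch.

The call to Locate in Step 3 succeeds because $x_v\in B$. It returns the root, a node of $B$, or a node of an older batch. Hence a node is never discarded while one of its children survives.

**Lemma 4.2.** *Suppose that Locate$(z,k)$ returns $v$. The following hold after every update, for as long as $v$ exists.*

1. *Every current sample with $\|y^i-z\|\le\rho_k$ and $h_i\le\rho_k$ is in $S_v$.*
2. *Every $i\in S_v$ satisfies $\|y^i-z\|\le\theta\rho_k$ and $h_i\le\rho_k$. If $k<K$, then also $\|x_v-z\|\le\theta\rho_k$.*

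*Proof.* For the root, both statements follow from $\rho_K\ge D$. Otherwise let $B$ be the batch of $v$, and note that $\operatorname{dist}(z,C_v)\le c\rho_k$.

Let $i$ be as in part 1. No batch older than $B$ has a point within $\rho_k$ of $z$, and those batches do not change while $B$ exists. So $i$ belongs to $B$ or was inserted after $B$ was formed. In either case it was registered with $B$.

Since $\operatorname{dist}(y^i,C_v)\le2c\rho_k$, the query in the layer of $C_v$ returned a point. That point is within $2c^2\rho_k$ of $y^i$, and hence within $4c^2\rho_k$ of $C_v$. By the separation in Lemma 4.1 it belongs to $C_v$. Thus $i\in S_v$.

For part 2, $C_v$ has diameter at most $8c^3\nu\rho_k$, and every member of $S_v$ is within $2c^2\rho_k$ of it. The distance bounds follow from $c+8c^3\nu+2c^2\le\theta$. The bound on $h_i$ is enforced by Register. ∎

**Lemma 4.3.** *At any time there are at most $2pK+1$ nodes, and each sample lies in at most $K\nu^2+1$ sets $S_v$. The total number of nodes created, additions to sets $S_v$, and search operations made in updates is $O(K\nu^2)$ per sample.*

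*Proof.* The batches contain at most $2p$ points, so each level has at most $2p$ nodes. A sample joins at most one node for each batch, level, and layer. Registering a new sample takes at most $K\nu^2$ queries. Form$(B)$ performs $O(K\nu|B|)$ actions of the kinds listed, and each sample takes part in at most $\nu$ calls to Form. ∎

### 4.3. Rounded weights

Given a request $(x,r)$, let $k$ be the least level such that $\rho_k\ge r$ and Locate$(x,k)$ succeeds. The node $v$ that is returned *serves* the request. Its *rounded weights* are

$$\tilde\omega_i=\sum_{u\text{ in the chain of }v}\beta_u\,\mathbf 1[i\in S_u]. \tag{4.1}$$

They depend on the request only through $v$.

**Proposition 4.4.** *Let $\chi=3(2\gamma)^\alpha$. For every request and every current sample,*

$$\omega_i/\chi\le\tilde\omega_i\le\chi\,\omega_i .$$

*Proof.* Let $v_k,\dots,v_K$ be the chain. Put $z_k=x$ and $z_{j+1}=x_{v_j}$, so that $v_j$ was returned by Locate$(z_j,j)$. By Lemma 4.2,

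$$\|z_j-x\|\le\theta\sum_{l<j}\rho_l\le\frac{\theta\rho_j}{\gamma-1}=\frac{\rho_j}2. \tag{4.2}$$

Let $d_i=\max\{\|y^i-x\|,h_i,r\}$. Then $d_i^{-\alpha}/3\le\omega_i\le d_i^{-\alpha}$.

If $i\in S_{v_j}$, then Lemma 4.2, (4.2), and $r\le\rho_k$ give $d_i\le\gamma\rho_j$. Summing a geometric series,

$$\tilde\omega_i\le2(\gamma/d_i)^\alpha\le\chi\omega_i .$$

For the lower bound, let $j$ be the least level with $\rho_j\ge2d_i$, or let $j=K$ if there is none. Since $\rho_0\le d_i$, we have $j\ge1$ and $\rho_j\le2\gamma d_i$.

If $j=K$, then $i\in S_{v_j}$. If $j<K$, then $\rho_j\ge r$, and Locate$(x,j)$ succeeds because $y^i$ is within $\rho_j$ of $x$. Thus $j\ge k$. By (4.2), $\|y^i-z_j\|\le\rho_j$, so again $i\in S_{v_j}$ by Lemma 4.2. In both cases $\tilde\omega_i\ge(2\gamma d_i)^{-\alpha}\ge\omega_i/\chi$. ∎

## 5. Model Update Algorithm

We now combine §3 and §4. All searches are done by scanning, so $c=1$ and $\chi=O(\log^\alpha p)$. Let $G_o$ be the form $G_\omega$ with all weights equal to $\beta_o$. For every other node put

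$$T_v=\{\sqrt{\beta_v}\,\phi_i: i\in S_v\}.$$

If $v$ serves a request, then $G_v=G_{\tilde\omega}$ by (4.1).

**Algorithm Update.**

**Step 0 (initialization):** Make the current samples the initial batch. Invert the root system described in Lemma 5.2, and apply Form.

**Step 1 (update):** Change the batches and the sets $S_v$ as in §4.2. Apply Lemma 3.1 whenever a sample joins or leaves a set. After every $p$ updates, discard the tree and the markers and repeat Step 0.

**Step 2 (request):** Find the serving node $v$. Run the Chebyshev iteration for $G_\omega m=\sum_i\omega_if_i\phi_i$, with preconditioner $G_v$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and put $L=\log(2D/r_0)$. For every sequence of updates and requests, Algorithm Update has the following costs.*

1. *An update takes $O(p\tau L^2\log^2p)$ amortized operations.*
2. *The exact model for the rounded weights takes $O(p\tau L)$ operations.*
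3. *An $\epsilon$-model for the prescribed weights (2.1) takes $O(p\tau L\log^\alpha p\,\log(2/\epsilon))$ operations.*

*The algorithm is deterministic and stores $O(p\tau L\log^2p)$ numbers. The values $f_i$ may be changed freely between requests.*

Here $p\tau=O(n^4)$ in case (F) with $p=O(n^2)$, and $p\tau=O(n^2)$ in case (U) with $p=O(n)$. Before proving the theorem we treat the root, whose weights do not depend on the center.

**Lemma 5.2.** *Polynomials can be represented so that a linear combination, or an evaluation at a sample point, costs $O(\tau)$. With $O(p\tau)$ operations per update, we can apply $G_o^{-1}$ in $O(p\tau)$ operations to any combination of the $\phi_i$, and to the evaluation functional of a sample being inserted.*

*Proof.* In case (F), use monomial coefficients and maintain the $q\times q$ inverse by the Sherman–Morrison formula. This suffices because $q^2\le p\tau$.

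In case (U), follow Powell [20] and write

$$z(y)=z_0+g^Ty+\tfrac12\sum_j\mu_j\big((y^j)^Ty\big)^2. \tag{5.1}$$

There is one coefficient $\mu_j$ for each sample or marker, so there are at most $2p$ of them. A table of the numbers $((y^i)^Ty^j)^2$ is maintained in $O(pn)$ operations per insertion. With this table, evaluation at a sample point costs $O(p)$.

Suppose that $\mu$ is supported on the current samples and satisfies $\sum_j\mu_j=0$ and $\sum_j\mu_jy^j=0$. Then

$$\operatorname{tr}(\nabla^2z\,\nabla^2m)=2\sum_j\mu_jm(y^j)\qquad\text{for all }m\in\mathcal P.$$

Thus $G_oz=\sum_ic_i\phi_i$ holds if

$$2\lambda\mu_i+\beta_oz(y^i)=c_i\ \text{ for all }i,\qquad\sum_i\mu_i=0,\qquad\sum_i\mu_iy^i=0 .$$

The block of this system acting on $\mu$ in the first equations is positive definite. The constraints have full rank by (U). Hence the system is nonsingular.

An update adds or removes one row and one column, so the Schur complement formula updates the inverse in $O(p^2)$ operations. If $b\otimes b$ is being added to $G_o$, first compute $z'=(G_o+b\otimes b)^{-1}b$. Then $G_o^{-1}b=z'/(1-b(z'))$. ∎

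*Proof of Theorem 5.1.* We have $K=O(L)$. By Lemma 4.3, the total size of the tree is $O(pK\nu^2)$, which gives the storage bound. Each chain has total size $O(pK)$. The searches cost $O(K\nu^2pn)$ per sample, and $n\le\tau$.

An inserted or deleted sample joins or leaves $O(K\nu^2)$ existing nodes. The root solves and the chains in Lemma 3.1 therefore cost $O(K^2\nu^2p\tau)$ in all. Distinct nodes of one level have disjoint sets of descendants. So the descendants cost $O(K\nu^2p\tau)$ per level, and again $O(K^2\nu^2p\tau)$ in all.

Form$(B)$ makes $O(K\nu|B|)$ additions to sets. Each is made at a node that has no children yet, and costs $O(Kp\tau)$. A sample takes part in at most $\nu$ calls to Form, so it is charged $O(K^2\nu^2p\tau)$.

Inverting the root system in Step 0 costs $O(p\tau)$ per sample. Each repetition of Step 0 involves at most $p$ samples and is charged to the preceding $p$ updates. This proves part 1.

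Finding the serving node $v$ and both sets of weights costs $O(Kpn)$. By Lemmas 3.1 and 5.2, applying $G_v^{-1}$ to a combination of the $\phi_i$ costs $O(Kp\tau)$. Since $m_{\tilde\omega}=G_v^{-1}\sum_i\tilde\omega_if_i\phi_i$, part 2 follows.

Proposition 4.4 gives $G_\omega/\chi\preceq G_v\preceq\chi G_\omega$. Moreover,

$$G_v^{-1}G_\omega m=m+G_v^{-1}\sum_i(\omega_i-\tilde\omega_i)\,m(y^i)\,\phi_i .$$

Hence each Chebyshev step costs $O(Kp\tau)$, and Lemma 2.3 proves part 3. None of the stored polynomials depends on the values $f_i$. ∎

A trust region method must also monitor the geometry of its sample set. This can be done at a similar cost. Let $W=\operatorname{diag}(\sqrt{\omega_i})$, and let $M$ be the matrix of values of the monomials of degree at most two at the points $(y^i-x)/\Delta$, for any $\Delta>0$.

**Corollary 5.3.** *In case (F), the norm of the generalized inverse $(WM)^+$ can be estimated within a factor of two, with probability at least $1-\delta$, in $O(pqL\log^\alpha p\,\log(q/\delta))$ operations.*

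*Proof.* In the shifted and scaled basis, $\|(WM)^+\|^2$ is the largest eigenvalue of $G_\omega^{-1}$. The change of basis and its transpose cost $O(n^2)$. In case (F) the root inverse can be applied to any functional, so Lemma 2.3 supplies $H$ with $\frac23G_\omega^{-1}\preceq H\preceq\frac43G_\omega^{-1}$.

From a Gaussian start, $O(\log(q/\delta))$ steps of the power method give a Rayleigh quotient of at least half the largest eigenvalue of $H$, with probability at least $1-\delta$ [15]. Its square root is the required estimate. ∎

## 6. Keeping Every Evaluation

When evaluations are expensive it is natural never to discard one. The bounds of Theorem 5.1 then grow linearly with the length of the run. In this section we reduce that growth to a power of its logarithm.

### 6.1. Short lists and fast searches

The first lemma replaces the samples of a node by a short list that rarely changes.

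**Lemma 6.1.** *Let vectors $a\in\mathbb R^q$ arrive one at a time, and put $\Gamma=\lambda_0I+\sum aa^T$, where $\lambda_0>0$. Suppose that $\Gamma\preceq2^{L_1}\lambda_0I$ throughout. With $O(q^2)$ operations per arrival, we can maintain a list $T$ such that $\hat\Gamma=\lambda_0I+\sum_{b\in T}bb^T$ satisfies*

$$\hat\Gamma\preceq\Gamma\preceq2\hat\Gamma .$$

*Nothing is removed from $T$. At most two vectors are appended per arrival, and at most $2qL_1$ in total.*

*Proof.* We maintain $P=\Gamma-\hat\Gamma$ and the inverse of $E=\hat\Gamma-P$. We keep $P$ positive semidefinite and $E$ positive definite, which gives the stated inequalities.

When $a$ arrives, put $z=E^{-1}a$. If $a^Tz<1$, add $aa^T$ to $P$. The matrix $E-aa^T$ is still positive definite.

Otherwise put $b=Pz/\sqrt{z^TPz}$, with $b=0$ if $Pz=0$. Append $a$ and $b$ to $T$. Then $P$ becomes $P-bb^T$, which is positive semidefinite by the Cauchy–Schwarz inequality. The matrix $E$ increases by $aa^T+2bb^T$. Since $a^Tz=z^TEz\ge1$, the old matrices satisfy

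$$z^T(aa^T+bb^T)z=(a^Tz)^2+z^TPz\ge z^TEz+z^TPz=z^T\hat\Gamma z .$$

So $\hat\Gamma$ decreases in no direction and at least doubles in the direction $z$. Its determinant at least doubles, which can happen at most $qL_1$ times. All changes have rank at most two and cost $O(q^2)$. ∎

From now on, $\tilde O$ hides powers of $\log(p\Lambda_0D/(r_0\delta))$. Here $\delta\in(0,1)$ is a failure probability, and $\Lambda_0\ge1$ is specified in Theorem 6.3.

**Lemma 6.2.** *Let $Q\subset\Omega$ be a given set of at most $p$ points, where $p\ge n$, and let $t\ge r_0$. There is a randomized search routine of radius $t$ and quality $c=O(\log^{3/2}p)$ that costs $\tilde O(n^2)$ per search operation. With probability at least $1-\delta$ it is correct simultaneously for all queries in $\Omega$ and all sequences of deletions.*

*Proof.* Round a query $z$ to the nearest point $z'$ of the lattice $(t/\sqrt n)\mathbb Z^n$. Then $\|z-z'\|\le t/2$, and there are at most $(2+D\sqrt n/t)^n$ possible points $z'$.

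A *table* consists of a Gaussian projection $\Pi$ to $k=O(\log p)$ dimensions and a uniformly shifted grid of side $24kt$. The points of $Q$ are stored in a balanced search tree, according to the cells of their projections.

Fix $z'$. By the Johnson–Lindenstrauss lemma (see [12]), with probability at least $3/4$ the map $\Pi$ preserves all distances from $z'$ to $Q$ within a factor of two. With probability at least $3/4$, the cube of half-width $3t$ about $\Pi z'$ lies in one cell.

If both events occur, this cell contains the projection of every point of $Q$ within $t$ of $z$. Also, every point stored in the cell is within $48k^{3/2}t+t/2$ of $z$. Put $c=49k^{3/2}$.

Take $\lceil n\log_2(2+D\sqrt n/t)+\log_2(1/\delta)\rceil$ independent tables. With probability at least $1-\delta$, every $z'$ has a table in which both events occur. To answer a query, inspect one remaining point from its cell in each table. Return any inspected point within $ct$ of $z$. This answer is correct, and the work is $\tilde O(n)$ per table. ∎

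### 6.2. Models from the entire history

**Theorem 6.3.** *Consider case (F) with no deletions and at most $p$ samples. Let $\Lambda_0\ge1$ bound, on $\Omega$, the Euclidean norm of the vector of unweighted regression Lagrange polynomials of the initial sample set. There is a randomized algorithm for which, with probability at least $1-\delta$, the following hold throughout the run. Samples and requests may depend on earlier answers.*

1. *An insertion takes $\tilde O(q^2)$ amortized operations.*
2. *For any request, an $\epsilon$-model for the rounded weights takes $\tilde O(q^2\log(2/\epsilon))$ operations. These weights are within a factor $\chi=O(\log^{11\alpha/2}p)$ of (2.1).*
3. *For any request and any $\eta\in(0,1]$, $\tilde O(q^2\eta^{-1}\log(2/\epsilon))$ operations produce a polynomial $m$ with*
$$\mathbb E\,J_\omega(m)\le(1+\eta)J_\omega(m_\omega)+\epsilon^2\|m_\omega\|_\omega^2 .$$
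*Here $\omega$ denotes the prescribed weights (2.1), and the expectation is over random choices made for this request.*

*The storage is $\tilde O(pq^2)$.*

*Proof.* Build the tree of §4 with the routines of Lemma 6.2. There are $O(pK\nu)$ routines, and each is drawn after its set has been determined. After dividing $\delta$ by their number, we may assume that all are correct.

*Stored quantities.* Choose a basis of $\mathcal P$ in which the unweighted normal matrix of the initial set is $I$. This costs $O(q^2)$ per initial sample. Let $a_i\in\mathbb R^q$ represent $\phi_i$ in this basis. It is computed in $O(q^2)$ operations. Its norm equals that of the vector of initial Lagrange polynomials at $y^i$, so $\|a_i\|\le\Lambda_0$.

Put $\lambda_0=\rho_K^{-\alpha}/(K+1)$. At every node $u$, including the root, store the matrix

$$\Gamma_u=\lambda_0I+\beta_u\sum_{i\in S_u}a_ia_i^T,$$

its inverse, and the vector $\beta_u\sum_{i\in S_u}f_ia_i$. Apply Lemma 6.1 to the vectors $\sqrt{\beta_u}\,a_i$ to obtain $T_u$ and $\hat\Gamma_u$. We may take

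$$L_1=\log_2\big(1+p\Lambda_0^2r_0^{-\alpha}/\lambda_0\big)=\tilde O(1).$$

Place one extra node above the root, with the form $(K+1)\lambda_0I$. Apply §3 to this enlarged tree and the lists $T_u$. The resulting forms are

$$\hat G_v=(K+1)\lambda_0I+\sum_{u}\sum_{b\in T_u}bb^T .$$

Here and below, $u$ runs over the chain of $v$ in the original tree.

*Part 1.* By Lemma 4.3, the sum of $|S_v|+1$ over all nodes created so far is $\tilde O(1)$ per sample. Discarded nodes are counted with their final sets. It therefore suffices to charge $\tilde O(q^2(|S_v|+1))$ operations to each node $v$.

Creating $v$, or adding a sample to $S_v$, costs $O(q^2)$ apart from the work in Lemma 3.1. Each addition appends at most two vectors to $T_v$. Every list has at most $2qL_1$ entries, so the chain costs $O(Kq^2L_1)$ for each appended vector.

The polynomials stored at $v$ change only when a list in its chain grows. This happens at most $2(K+1)qL_1$ times. Each change costs $O(q(|T_v|+1))$, and $|T_v|\le2|S_v|$. These costs are within the stated charge. The searches cost $\tilde O(n^2)$ per sample.

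*Part 2.* Let $v$ serve the request. The root contains the initial samples, so $G_{\tilde\omega}\succeq(K+1)\lambda_0I$. Lemma 6.1 gives

$$\hat G_v\preceq(K+1)\lambda_0I+G_{\tilde\omega}\preceq2G_{\tilde\omega},\qquad G_{\tilde\omega}\preceq\sum_u\Gamma_u\preceq2\sum_u\hat\Gamma_u\preceq2\hat G_v. \tag{6.1}$$

The matrix $G_{\tilde\omega}=\sum_u(\Gamma_u-\lambda_0I)$ and the right-hand side are assembled in $O(Kq^2)$ operations. By Lemma 3.1, applying $\hat G_v^{-1}$ costs $\tilde O(q^2)$. Lemma 2.3 now gives the operation count. The value of $\chi$ follows from Proposition 4.4.

*Part 3.* Immediately after $i$ joins $S_u$, record the score

$$s_{u,i}=\beta_ua_i^T\Gamma_u^{-1}a_i .$$

If this addition multiplies $\det\Gamma_u$ by $R$, then $s_{u,i}=1-1/R\le\ln R$. Hence $\sum_is_{u,i}\le qL_1$. Store the running sums of the scores at each node, and put $s_{u,i}=0$ for $i\notin S_u$.

For the chain of the serving node, let

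$$s=\sum_{u,i}s_{u,i}\le(K+1)qL_1,\qquad\pi_i=\frac1s\sum_us_{u,i}.$$

Every $\pi_i$ is positive, since the root contains all samples. Drawing an index from $\pi$ and computing its probability cost $\tilde O(1)$.

Write $G=G_\omega$. Each $\Gamma_u$ only increases with time, and at present $\Gamma_u\preceq2G_{\tilde\omega}\preceq2\chi G$. By (4.1) and Proposition 4.4,

$$\omega_i\,a_i^TG^{-1}a_i\le\chi\sum_{u:\,i\in S_u}\beta_u\,a_i^TG^{-1}a_i\le\Theta\pi_i,\qquad\Theta=2\chi^2s=\tilde O(q). \tag{6.2}$$

Put $Z=2\chi\hat G_v$ and $\kappa=4\chi^2$. By (6.1), $G\preceq Z\preceq\kappa G$. Start from $m_0=0$. At step $t$, draw $N=\lceil2\kappa\Theta/\eta\rceil$ independent indices from $\pi$. Let $g_t$ be the average of the corresponding vectors

$$\frac{\omega_i(a_i^Tm_t-f_i)}{\pi_i}\,a_i,$$

and set $m_{t+1}=m_t-Z^{-1}g_t$. A step costs $\tilde O(q^2/\eta)$.

Let $e_t=m_t-m_\omega$. Conditionally on $m_t$, the mean of $g_t$ is $Ge_t$. By (6.2),

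$$\mathbb E\|g_t-Ge_t\|_{G^{-1}}^2\le\frac1N\sum_i\omega_i(a_i^Tm_t-f_i)^2\,\frac{\omega_ia_i^TG^{-1}a_i}{\pi_i}\le\frac{\eta}{2\kappa}J_\omega(m_t).$$

The map $I-Z^{-1}G$ has $G$-norm at most $1-1/\kappa$, and $Z^{-1}GZ^{-1}\preceq G^{-1}$. Using (2.2) and $\eta\le1$, we obtain

$$\mathbb E\|e_{t+1}\|_G^2\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\|e_t\|_G^2+\frac{\eta}{2\kappa}J_\omega(m_\omega).$$

After $\lceil4\kappa\ln(1/\epsilon)\rceil$ steps,

$$\mathbb E\|e_t\|_G^2\le\epsilon^2\|m_\omega\|_\omega^2+\eta J_\omega(m_\omega).$$

Together with (2.2), this proves part 3. Finally, there are $O(pK)$ nodes with $\tilde O(q^2)$ stored numbers each, and $\tilde O(p)$ scores. ∎

### 6.3. A limit on further improvement

Part 2 of Theorem 6.3 has high accuracy but rounded weights. Part 3 has the prescribed weights but a cost proportional to $1/\eta$. We show that one of these concessions is needed.

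We use a result of Alman and Williams [2]. Under the strong exponential time hypothesis for randomized algorithms (SETH), there is no $\zeta>0$ for which the least Hamming distance between two sets of $N$ points in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, can be found in time $O(N^{2-\zeta})$. Recovering distance counts from kernel sums, as we do below, is a known device [1]. This subsection counts bit operations on rational data.

**Proposition 6.4.** *Assume SETH, and let $\alpha=6$ and $0<\zeta<1$. In the setting of Theorem 6.3, no algorithm returns $\epsilon$-models for the prescribed weights, all correct with probability at least $2/3$, in amortized time $p^{1-\zeta}\operatorname{poly}(n,\mathcal B)$ per insertion or request. Here $\mathcal B$ bounds $\log(\Lambda_0D/(r_0\epsilon))$ and the bit length of each input number.*

*Proof.* Let $A,B\subset\{0,1\}^d$ be the two sets, and put $n=d+1$. Let $U$ consist of $0$, the vectors $\pm e^j$, and the vectors $(e^j+e^k)/2$ for $j<k$, where the $e^j$ are the coordinate vectors. This is a poised set of $q$ points, and the inverse of its interpolation matrix has norm $\operatorname{poly}(n)$.

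Take all $h_i=0$. Start with the set $U/4$ and values $0$. Insert $(a,0)$ with value $1$ for every $a\in A$. Fix a small $s\in(0,1/2)$.

For each $b\in B$ and $t=1,\dots,3d+1$, put $x=(b,t)$. Insert the points $x+sU$ with values $0$, and make the request $(x,s)$. In the monomial basis centered at $x$, the normal equations are

$$(G_1+G_2)\,m_\omega=g,$$

where $G_1$ comes from the points $x+sU$ and can be computed directly. These points have weights between $s^{-6}/2$ and $s^{-6}$, so

$$\frac{s^{-2}}{\operatorname{poly}(n)}I\preceq G_1\preceq s^{-6}\operatorname{poly}(n)\,I .$$

All other points are at distance at least $1/2$ from $x$. Hence $\|G_2\|$ and $\|g\|$ are at most $\operatorname{poly}(N)$, and $\|m_\omega\|\le s^2\operatorname{poly}(N)$. An $\epsilon$-model $m$ therefore satisfies

$$\|G_1m-g\|\le\|G_2m_\omega\|+\|G_1\|^{1/2}\epsilon\|m_\omega\|_\omega\le(s^2+\epsilon s^{-3})\operatorname{poly}(N).$$

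Let $N_j$ be the number of points of $A$ at Hamming distance $j$ from $b$. The entry of $g$ for the constant monomial is within $Ns^6$ of

$$\sum_{j=0}^d\frac{N_j}{(j+t^2)^3}. \tag{6.3}$$

A nonzero combination of the functions $(j+u)^{-3}$, $0\le j\le d$, has at most $3d$ positive zeros. So the $3d+1$ sums (6.3) determine the $N_j$. By Cramer's rule, this linear system has a left inverse of norm $2^{\operatorname{poly}(d)}$.

Choose $r_0=s=2^{-\operatorname{poly}(d)}$ sufficiently small, and $\epsilon=s^5$. Rounding then recovers every $N_j$, and hence the distance from $b$ to $A$. We have used $N\operatorname{poly}(d)$ insertions and requests, with $\mathcal B=\operatorname{poly}(d)$. The total time would be $N^{2-\zeta}\operatorname{poly}(d)$, contradicting SETH. ∎

## 7. Summary and Conclusions

Regression weights that decay as a fixed power of the distance can all change at once, but they form a small family. Up to a polylogarithmic factor, the weights of every center occur in one tree of nearly linear size. Storing Lagrange polynomials on this tree gives an update with Powell's operation count, up to logarithmic factors, for both full and underdetermined quadratic models. This answers the question in [6] without restricting how the center moves within the domain. When nothing is deleted, approximate models based on the entire history have the same cost.

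The results are asymptotic. For $\alpha=6$ the worst-case constants and powers of logarithms are large, and we do not claim a speedup at the dimensions tested in [6]. We have not analyzed rounding errors or run experiments. The number of iterations needed is governed by the actual ratios $\tilde\omega_i/\omega_i$, so clusterings that keep these ratios small on real runs are a natural subject for further study.
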